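# A Short Proof that Privacy and Exact Fairness Are Incompatible

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cummings, Gupta, Kimpara, and Morgenstern stated that no $(\epsilon,0)$-differentially private algorithm can guarantee equal opportunity while being more accurate than a constant classifier. We prove this theorem with one weighted average. Relabeling a small fraction of one group's negative examples as positive gives a neighboring database, and a fair classifier stays fair there only if it accepts that group's negatives as often as its positives. The proof uses two explicit neighbors of the input, with no chain of databases and no construction that depends on the classifier. It applies to every input distribution and every hypothesis class, and it extends directly to $(\epsilon,\delta)$-differential privacy.

## 1 Introduction

A classifier trained on personal data affects both the people who supplied the data and the people it later evaluates. *Differential privacy* protects the former, by requiring that a small change in the data have little effect on the output. *Equal opportunity* protects the latter, by requiring that qualified members of two groups be accepted at the same rate.

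Cummings et al. [2019, Theorem 1] assert that an algorithm with both guarantees cannot also guarantee to beat a constant classifier. They aim to show that the conflict is local, arising between a distribution and an immediate neighbor. Their argument has a gap, and the later proof of Agarwal [2020, 2021] is global: it travels from the input to a different database for each possible output. Can the conflict be seen directly, by looking only at the input and a few fixed neighbors? We show that it can.

### 1.1 Our Contributions

We give a self-contained proof of the impossibility theorem in its strong form: a private algorithm that is always fair has trivial accuracy, with probability one, on *every* input distribution.[^1] The simplification is to choose the neighbors from the input alone, so that the same two neighbors rule out all accurate hypotheses at once. This has three consequences.

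1. Privacy is used straight from its definition. We need no path between databases and no induction along it.
2. We never examine where a classifier accepts or rejects, and never build a distribution against it. Only its four conditional acceptance rates appear.
3. No individual output needs to have positive probability. Randomized hypotheses, uncountable classes, and continuous output distributions need no extra argument.

The algorithmic results of Cummings et al. on approximate fairness are separate, and we do not revisit them.

[^1]: The weakest reading asks only for failure on *some* input. That holds for a reason unrelated to privacy or fairness: if the label is independent of the observed attributes, then nothing beats a constant classifier (see, e.g., Pinzón et al. [2021]). The substance of the theorem is that the algorithm also fails on inputs where a fair and accurate hypothesis exists.

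### 1.2 Related Work

Cummings et al. [2019] start from a four-point distribution and shift mass from the positive point of one group to the positive point of the other. This changes the proportions of the groups but not their true positive rates, so it does not make a fair hypothesis unfair. That their proof has an error was already noted by Agarwal [2020]. We keep their idea that a private algorithm must avoid any output that is forbidden on a neighboring input.

The simplest earlier proof we know of is due to Agarwal [2020, 2021]; our description follows the account of Ferry et al. [2023]. It first joins any two databases by a sequence of neighbors, to show that an output with positive probability on one has positive probability on the other. It then excludes each non-constant classifier using a database on which that classifier is unfair. This route also handles hard thresholds for approximate fairness, which lie outside the theorem considered here. Pinzón et al. [2021] show that on certain distributions, equal opportunity forces trivial accuracy even without privacy.

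The averaging identity we use is familiar from learning with label noise, where corrupted class-conditional distributions are mixtures of the clean ones [Scott et al., 2013]. The closest calculation is that of Wang et al. [2021, Theorem 1]. For two identically distributed groups, one with symmetric label noise, they show that equalizing the observed true positive rates makes a classifier uninformative. Our observation is that privacy imposes a constraint of this kind on each group of an arbitrary distribution, and that this is the entire impossibility theorem.

## 2 Preliminaries

We work in the model of Cummings et al. [2019]. The data universe $\mathcal{X}$ consists of triples $(x,a,y)$, with features $x$, a group $a\in\{0,1\}$, and a label $y\in\{0,1\}$. Either label may accompany an observed pair $(x,a)$.[^2] A database is a distribution $D$ of a triple $(X,A,Y)$ in $\mathcal{X}$. As in their paper, the probabilities $P_{ya}=\Pr_D[Y=y,A=a]$ are all positive.

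An algorithm $\mathcal{A}$ receives $D$ and returns a random element $\mathcal{A}(D)$ of a hypothesis class $\mathcal{H}$. A hypothesis $h$ predicts 1 on $(x,a)$ with probability $h(x,a)\in[0,1]$, so deterministic classifiers are a special case.

[^2]: Some such convention is implicit in the theorem. If the universe itself determined $y$ from $(x,a)$, an algorithm could output the perfect classifier without reading its input.

### 2.1 Differential Privacy

Two databases are *neighbors* if their total variation distance is at most a fixed $\zeta>0$.

**Definition 1** (Differential privacy [Dwork et al., 2006])**.** An algorithm $\mathcal{A}$ is $(\epsilon,\delta)$-differentially private if, whenever $D$ and $D'$ are neighbors and $\mathcal{S}$ is a measurable set of outputs,

$$\Pr[\mathcal{A}(D)\in\mathcal{S}]\le e^{\epsilon}\Pr[\mathcal{A}(D')\in\mathcal{S}]+\delta.$$

Decreasing $\zeta$ only weakens this requirement, so we may assume $\zeta\le 1/2$.

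### 2.2 Exact Fairness

Write $\gamma_{ya}(h)=\mathbb{E}_D[h(X,A)\mid Y=y,A=a]$ for the rate at which $h$ accepts members of group $a$ with label $y$. As usual, these rates are taken to be measurable in $h$.

**Definition 2** (Equal opportunity [Hardt et al., 2016])**.** A hypothesis $h$ satisfies equal opportunity on $D$, or is *fair on $D$*, if $\gamma_{10}(h)=\gamma_{11}(h)$.

The error of $h$ on $D$ is

$$err(h)=\sum_{a\in\{0,1\}}\Big(P_{0a}\,\gamma_{0a}(h)+P_{1a}\,\big(1-\gamma_{1a}(h)\big)\Big).$$

The two constant classifiers have errors $\Pr_D[Y=0]$ and $\Pr_D[Y=1]$. We call $h$ *non-trivial on $D$* if its error is less than both.

## 3 Privacy and Exact Fairness Force Trivial Accuracy

We now prove the impossibility theorem. Its last sentence is Theorem 1 of Cummings et al. [2019], and the formulation for every input distribution is due to Agarwal [2020].

**Theorem 1.** Let $\mathcal{H}$ be any hypothesis class and let $\epsilon<\infty$. Suppose $\mathcal{A}$ is $(\epsilon,0)$-differentially private and its output is fair on its input with probability one. Then for every database $D$, with probability one,

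$$err(\mathcal{A}(D))\ge\min\big\{\Pr_D[Y=0],\ \Pr_D[Y=1]\big\}.$$

In particular, no $(\epsilon,0)$-differentially private algorithm can guarantee an output in $\mathcal{H}$ that is both fair and non-trivial.

*Proof.* Fix $D$. For $a\in\{0,1\}$, let $D_a$ be the following distribution: draw a point from $D$, and if it has group $a$ and label 0, change its label to 1 with probability $\zeta$. The point changes with probability at most $\zeta$, so $D_a$ is a neighbor of $D$. By privacy,

$$\Pr[\mathcal{A}(D)\text{ is unfair on }D_a]\le e^{\epsilon}\Pr[\mathcal{A}(D_a)\text{ is unfair on }D_a]=0.$$

Thus, with probability one, $\mathcal{A}(D)$ is fair on all three of $D$, $D_0$, and $D_1$.

Let $h$ be any hypothesis that is fair on all three, and let $c=\gamma_{10}(h)=\gamma_{11}(h)$ be its true positive rate on $D$. Under $D_a$, group $1-a$ still has true positive rate $c$, while the positives of group $a$ now include mass $\zeta P_{0a}>0$ of former negatives. Fairness on $D_a$ therefore says that

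$$\frac{P_{1a}\,c+\zeta P_{0a}\,\gamma_{0a}(h)}{P_{1a}+\zeta P_{0a}}=c,\qquad\text{that is,}\qquad\gamma_{0a}(h)=c.$$

So all four rates $\gamma_{ya}(h)$ equal $c$, and

$$err(h)=c\Pr_D[Y=0]+(1-c)\Pr_D[Y=1]\ge\min\big\{\Pr_D[Y=0],\ \Pr_D[Y=1]\big\}.\qquad\square$$

This completes the proof. The rest of the section records what else the argument shows.

**The obstruction is privacy.** The proof uses the guarantees of $\mathcal{A}$ only on $D$, $D_0$, and $D_1$. These share the same distribution of $(X,A)$, so the theorem holds even if only the labels must be kept private. Moreover, all three inputs can be easy for a non-private algorithm. Let $\mathcal{H}$ contain all randomized hypotheses, and take the distribution $D$ of Cummings et al., which is uniform on

$$(x_0,0,0),\quad(x_1,0,1),\quad(x_2,1,0),\quad(x_3,1,1),$$

with the $x_i$ distinct. On $D$, the perfect classifier is fair. On $D_0$, the hypothesis with values $0,\,1,\,0,\,1/(1+\zeta)$ at these four points is fair and has error below $\zeta/2\le1/4$, while the best constant has error $(2-\zeta)/4\ge3/8$. The case of $D_1$ is symmetric.

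**One neighbor would not suffice.** Keep this $D$ and $\mathcal{H}$, and let $D'$ be any other database. Put $s_a=\Pr_{D'}[X=x_{2a}\mid Y=1,A=a]$. Let $(u_0,u_1)=(s_1,s_0)$, unless $s_0=s_1=0$, in which case let $(u_0,u_1)=(1,1)$. Define $h(x_{2a},a)=1-u_a$ for $a\in\{0,1\}$, and $h=1$ elsewhere. Both true positive rates of $h$ equal $1$ on $D$, and both equal $1-s_0s_1$ on $D'$. Its error on $D$ is $(2-u_0-u_1)/4<1/2$. The algorithm that always outputs $h$ is thus private, fair on $D$ and $D'$, and non-trivial on $D$. Hence no argument can derive trivial accuracy on this $D$ from fairness on $D$ and on a single neighbor fixed in advance.

**Small failure probabilities do not help.** Cummings et al. suggest informally that allowing a small $\delta>0$ should not avoid the impossibility. Because our proof stays within one step of the input, it confirms this with a bound that does not depend on $\zeta$ or $\mathcal{H}$.

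**Corollary 1.** Suppose $\mathcal{A}$ is $(\epsilon,\delta)$-differentially private and, on every input, its output is fair with probability at least $1-\beta$. Then for every database $D$,

$$\Pr[\mathcal{A}(D)\text{ is fair and non-trivial on }D]\le 2(e^{\epsilon}\beta+\delta).$$

*Proof.* By the second half of the proof of Theorem 1, a hypothesis that is fair and non-trivial on $D$ is unfair on $D_0$ or on $D_1$. By privacy, $\mathcal{A}(D)$ is unfair on $D_a$ with probability at most $e^{\epsilon}\beta+\delta$. A union bound over $a\in\{0,1\}$ gives the claim. $\square$
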